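# Bouncing Bubble revisited - A short convergence proof for the Minimal Enclosing Ball problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian's Bouncing Bubble algorithm finds a 1+ϵ approximation to the minimal enclosing ball of n points in $\mathbb R^d$ by inflating a ball towards uncovered points. We give a short proof of its convergence theorem, for every choice of uncovered points and with a slightly better bound on the number of inflations. The only geometric step is that an affine function on a segment is largest at an endpoint.

The running time $O(nd+d/\epsilon^2)$ announced by Tian holds in expectation after a farthest-point start, provided uncovered points are found with constant probability. As a worst-case bound for Tian's algorithms it is false. For $\epsilon\le 1/32$ and $n\ge 1+4/\epsilon$, the version without pruning has worst-case time $\Theta(\frac{nd}{\epsilon}\log\frac1\epsilon)$, and the same lower bound holds with pruning.

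## 1. Introduction

Given a set $P\subset\mathbb R^d$ of $n\ge2$ points, the Minimal Enclosing Ball (MEB) problem asks for the smallest ball $B(C_*,r_*)$ containing $P$. In high dimension one usually settles for an approximation.

Tian [1] keeps a single ball, called a bubble, and inflates it whenever a point lies outside its 1+ϵ expansion. The main theorem of [1], contained in its Lemmas 4, 5 and 6, says that the radius never exceeds $r_*$ and that the process stops at a 1+ϵ approximation. From a radius $r_0>0$ this takes at most $\frac{r_*}{r_0}\cdot\frac{2(1+\epsilon)}{\epsilon^2}$ inflations.

We prove this theorem in full, with $r_*/r_0-1$ in place of $r_*/r_0$. The whole argument is formula (1), Lemma 1 and Theorem 1. It uses no angles, case distinctions, dual weights or optimality conditions.

Tian also announces the running time $O(nd)+O(d/\epsilon^2)$, arguing from the premise that useful points are met with constant probability. We prove the bound under such a premise. We do not prove it unconditionally, because for the algorithms of [1] it is then false.

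Section 2 describes the earlier proofs. Sections 3 and 4 give the new proof and upper bounds on the time. Section 5 examines pruning, Section 6 gives the slow instance, and Section 7 concludes.

## 2. Related Works

Only the closest arguments are recalled. None of their results is assumed below.

**Tian's bubbles**

The notion of a bubble, the inflation formulas and the idea of counting inflations by the growth of the radius all come from [1], and we keep them. What we replace is the proof that an inflated bubble is a bubble. Tian takes an auxiliary point on the intersection of two spheres, and argues separately according to whether the angle at the new centre is acute or obtuse.

**Core sets and the dual problem**

Bădoiu, Har-Peled and Indyk [2] maintain the MEB of a subset. Their analysis needs a lemma on the position of the contact points of an MEB. Yıldırım [3] applies the Frank-Wolfe method to the dual quadratic program and obtains time $O(nd/\epsilon)$. Written in terms of centre and radius, his step is an inflation towards the farthest point, and $r\le r_*$ follows by keeping feasible dual weights. Larsson and Källberg [4] give an algorithm which, as we recall it, uses the same update. Their proof was not available to us for comparison.

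**Averages of squared distances**

Several short arguments rest on Stewart's identity, which expands a weighted average of two squared distances. It underlies geometric descent [5] and quadratic averaging [6]. Goodwin and Lewis [7] use its inequality form to analyse farthest-point steps of prescribed size. Giliberti, Hajiaghayi and Monemizadeh [8] use the mean and variance form to summarize point sets.

Lemma 1 can also be derived from that identity, by inserting the right weight and matching terms. We avoid this computation by subtracting two squared distances instead of averaging them. That such a difference is affine is the classical fact behind the radical hyperplane of two spheres.

## 3. Preliminary

Following [1], a ball $B(C,r)$ with $r\ge0$ is a **bubble** if
$$\|C-C_*\|^2+r^2\le r_*^2 .$$
Every point of $P$ is a bubble of radius 0, and every bubble has $r\le r_*$.

Let $p$ be at distance $D>r$ from $C$. To **inflate** $B(C,r)$ towards $p$ is to replace it by $B(C',r')$, where
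$$r'=\frac{D^2+r^2}{2D},\qquad s=\frac{D^2-r^2}{2D},\qquad C'=C+\frac sD\,(p-C).$$
These are the formulas of [1, Lemma 5], written so as to allow $r=0$. The centre moves a distance $s$ along the segment $Cp$. Since $r'+s=D$ and $r'-s=r^2/D$, we have
$$\|p-C'\|=r',\qquad r'^2=r^2+s^2,\qquad r'-r=\frac{(D-r)^2}{2D}.\tag{1}$$

**Lemma 1.** Inflating a bubble towards a point $p\in P$ outside it gives a bubble.

*Proof:* The function
$$f(x)=\|x-C_*\|^2-\|x-C'\|^2+r'^2$$
is affine, because the terms $\|x\|^2$ cancel. By (1),
$$f(p)=\|p-C_*\|^2\le r_*^2,\qquad f(C)=\|C-C_*\|^2+r^2\le r_*^2 .$$
As $C'$ lies between $C$ and $p$, it follows that $\|C'-C_*\|^2+r'^2=f(C')\le r_*^2$. ∎

*Remark (not used later).* Tian describes the new ball as the smallest one through $p$ that covers half of the old one. For $d\ge2$ the same proof confirms this description. By (1), $B(C',r')$ covers the half facing $p$. Any ball $B(X,\rho)$ covering a closed half contains two antipodal points of $B(C,r)$, so $\|C-X\|^2+r^2\le\rho^2$ by the parallelogram law. If it also contains $p$, the proof with $X,\rho$ in place of $C_*,r_*$ gives $\|C'-X\|^2+r'^2\le\rho^2$.

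## 4. 1+ϵ Bouncing Bubble algorithm

**Definition.** A point $p\in P$ is *uncovered* by $B(C,r)$ if $\|p-C\|>(1+\epsilon)r$. The ball is a *1+ϵ approximation* if $r\le r_*$ and no point is uncovered.

**Theorem 1 (main theorem).** Let $\epsilon>0$. Start from any bubble and, while there is an uncovered point, inflate towards any such point. Every ball produced is a bubble, and the process stops at a 1+ϵ approximation. Once the radius is $r_0>0$, the number of further inflations is at most
$$\Big(\frac{r_*}{r_0}-1\Big)\frac{2(1+\epsilon)}{\epsilon^2}.$$

*Proof:* By Lemma 1 all the balls are bubbles, so $r\le r_*$ throughout. The radius increases at every inflation, and in particular it is positive after the first. Once $r\ge r_0>0$, formula (1) and $D>(1+\epsilon)r$ give
$$r'-r=\frac{D-r}{2}\cdot\frac{D-r}{D}>\frac{\epsilon r_0}{2}\cdot\frac{\epsilon}{1+\epsilon}.$$
These increments add up to at most $r_*-r_0$, which gives the count. When the process stops, no point is uncovered. ∎

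This completes the proof of the main theorem. The rest of the paper concerns the cost of finding uncovered points. Tian finds them by *walks*, each of which tests every point once.

**Algorithm 1.** 1+ϵ Bouncing Bubble ([1, Algorithm 2])

```
B(C,r) := any bubble, for example a point of P
repeat
    for each p in P                      (one walk)
        if |p - C| > (1+ϵ)r then inflate towards p
until a walk makes no inflation
return B(C,(1+ϵ)r)
```

The returned ball contains $P$ and has radius at most $(1+\epsilon)r_*$. We therefore omit the closing call to Ritter's enclosing step made in [1].

**Time complexity**

A test or an inflation costs $\Theta(d)$ real operations. The first corollary is the announced time bound with its premise made explicit.

**Corollary 1.** Let $0<\epsilon\le1$. Start from a point of $P$ and inflate first towards the point farthest from it. Suppose that each later test finds an uncovered point with conditional probability at least $q>0$, as long as one exists. Then a 1+ϵ approximation is reached in expected time $O(nd+d/(q\epsilon^2))$.

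*Proof:* The first step costs $O(nd)$. It has $D\ge r_*$, so it produces a radius $r_0=D/2\ge r_*/2$. Theorem 1 leaves at most $4/\epsilon^2$ inflations, and the expected wait for each is at most $1/q$ tests. ∎

The time bound $O(nd/\epsilon)$ of [3] also follows, by the usual recurrence and without duality.

**Corollary 2.** If the process of Theorem 1 always uses a farthest point, it makes at most $4/\epsilon+3$ inflations.

*Proof:* Put $\delta=1-r/r_*\le1$. We have $D\ge r_*\ge r$, and $(D-r)^2/(2D)$ increases with $D$ in this range. So (1) gives $\delta'\le\delta-\delta^2/2$, and $1/\delta$ grows by at least $1/2$ per step while $\delta>0$. After $\lceil2/\epsilon\rceil$ steps $\delta\le\epsilon/(1+\epsilon)$, that is, $r_*/r-1\le\epsilon$. Theorem 1 leaves at most $2/\epsilon+2$ more. ∎

Algorithm 1 itself, with no premise, loses only a logarithm against this.

**Theorem 2.** Let $0<\epsilon\le1/4$. For every starting bubble and every order of the points, Algorithm 1 makes $O(\frac1\epsilon\log\frac1\epsilon)$ walks, and so takes time $O(\frac{nd}\epsilon\log\frac1\epsilon)$.

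*Proof:* In each inflation
$$\frac{s}{r'-r}=\frac{D+r}{D-r}\le\frac{2+\epsilon}{\epsilon}.$$
Suppose a walk raises the radius by $\Delta$ and ends at $B(C,r)$. The centre then travels at most $(2+\epsilon)\Delta/\epsilon$ during the walk. Just after a point is handled, it lies within $(1+\epsilon)r$ of the centre at that moment. Hence
$$r_*\le\max_{p\in P}\|p-C\|\le(1+\epsilon)r+\frac{2+\epsilon}{\epsilon}\Delta .$$
So the gap $g=\frac{r_*}{1+\epsilon}-r$ satisfies $g\le2\Delta/\epsilon$, and the gap before the walk was $g+\Delta\ge(1+\epsilon/2)g$.

The initial gap is at most $r_*$. After $O(\frac1\epsilon\log\frac1\epsilon)$ walks it is therefore at most $\epsilon r_*$. Then $r\ge(1-2\epsilon)r_*$, so $r_*/r-1\le4\epsilon$, and Theorem 1 leaves at most $10/\epsilon$ inflations. Every walk but the last contains one. ∎

## 5. Pruning Bouncing Bubble algorithm

The announced time bound is stated for [1, Algorithm 3]. With its loop flag reset in each round, that algorithm works as follows:

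1. Make one walk with threshold 0, that is, inflate whenever $\|p-C\|>r$.
2. Let $R=\max_p\|p-C\|$, and drop every point with $\|p-C\|<2r-R$.
3. If a point was dropped, return to step 1. Otherwise run Algorithm 1 on the remaining points.

Step 2 relies on [1, Lemma 7], which is meant to show that the dropped points do not affect the MEB. This fails already for three points.

Take $(-2,0),(2,0),(1,3)$ in this order, starting from the first. Step 1 ends with $C=(0.3,0.9)$ and $r^2=4.9$. The squared distances of the points from $C$ are $6.1$, $3.7$ and $4.9$. Since
$$\sqrt{3.7}<1.93<2\sqrt{4.9}-\sqrt{6.1},$$
the point $(2,0)$ is dropped. The triangle is acute, so its MEB is its circumscribed disc, with centre $(0,1)$ and radius $\sqrt5$. The MEB of the two remaining points has radius only $\sqrt{4.5}$.

A safe rule, of the kind studied by Ahipaşaoğlu and Yıldırım [9], is to drop $p$ when $\|p-C\|<r-\sqrt{R^2-r^2}$. A bubble satisfies $\|C-C_*\|^2\le r_*^2-r^2\le R^2-r^2$, so such a point has $\|p-C_*\|<r\le r_*$.

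## 6. Worst-case Results

**Theorem 3.** Let $0<\epsilon\le1/32$, $n\ge1+4/\epsilon$ and $d\ge1$. There is an ordered set of $n$ points in $\mathbb R^d$ on which Algorithm 1 and the pruning algorithm, started from the first point, each make at least
$$\frac1{16\epsilon}\ln\frac1{2\epsilon}$$
walks through all $n$ points.

*Proof:* On a line, take the points $-1+\frac{2j}{n-1}$ for $0\le j<n$, so that $r_*=1$. List those with even $j$ in increasing order, then those with odd $j$ in decreasing order. Cyclically consecutive points are at most $\epsilon$ apart. The tested point runs alternately up from $-1$ to $1$ and back down. Call each run a *sweep*, so that $W$ walks take $2W$ sweeps, the last one incomplete.

We first treat Algorithm 1, using three observations.

(a) *The interval $[C-r,C+r]$ stays inside $[-1,1]$.* An inflation to the right puts its right end at $p$ and its left end at $C+s-r'=C-r^2/D\ge C-r$. The other direction is symmetric.

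(b) *The centre moves only in the direction of the sweep.* When $p$ is tested, its predecessor is covered. So $p$ can be uncovered only on the side towards which the sweep is moving.

(c) *Every step has $s\le2\epsilon$.* The predecessor is covered, so $D\le(1+\epsilon)r+\epsilon$. Hence $s=D-r'\le D-r\le2\epsilon$.

Let a sweep begin with radius $r$. By (a), $|C|\le1-r$ throughout the sweep. By (b), its steps therefore add up to at most $2(1-r)\le2(1-r^2)$. By (1) and (c), the squared radius grows by
$$\sum s^2\le2\epsilon\sum s\le4\epsilon(1-r^2).$$
After $W$ walks we thus have
$$1-r^2\ge(1-4\epsilon)^{2W}\ge e^{-16\epsilon W}.\tag{2}$$
At termination $(1+\epsilon)r\ge1$, so $1-r^2\le2\epsilon$. Together with (2) this gives the bound on $W$.

Observations (a), (b) and (c) remain valid when the first walk uses threshold 0, as in the pruning algorithm. After that walk, (2) gives $r^2\le8\epsilon\le1/4$. Since $R\ge r_*=1$, we have $2r-R\le0$, and nothing is dropped. Algorithm 1 is then run on all $n$ points. The count applies whether it continues from the current bubble or restarts from the first point. ∎

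For $n=\lceil1/\epsilon^2\rceil$ both algorithms take time $\Omega(d\epsilon^{-3}\log\frac1\epsilon)$, whereas $nd+d/\epsilon^2=O(d\epsilon^{-2})$. So the announced bound fails in the worst case, and Theorem 2 is tight. The instance uses an unfavourable order and starting point, and does not contradict the timings on random data reported in [1].

## 7. Conclusion

The convergence theorem for Bouncing Bubble follows from evaluating one affine function at three collinear points and adding up the increases of the radius. The time bound $O(nd+d/\epsilon^2)$ holds under the premise of Corollary 1 with constant $q$, but not in the worst case for the algorithms of [1]. Whether a different algorithm attains it on all inputs is not decided here.

## Reference

1. B. Tian: Bouncing Bubble - A fast algorithm for Minimal Enclosing Ball problem.
2. M. Bădoiu, S. Har-Peled and P. Indyk: Approximate clustering via core-sets. Proc. 34th ACM Symposium on Theory of Computing, 250–257 (2002)
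3. E. A. Yıldırım: Two algorithms for the minimum enclosing ball problem. SIAM J. Optim. 19(3), 1368–1391 (2008)
4. T. Larsson and L. Källberg: Fast and robust approximation of smallest enclosing balls in arbitrary dimensions. Computer Graphics Forum, doi:10.1111/cgf.12176 (2013)
5. S. Bubeck, Y. T. Lee and M. Singh: A geometric alternative to Nesterov's accelerated gradient descent. arXiv:1506.08187 (2015)
6. D. Drusvyatskiy, M. Fazel and S. Roy: An optimal first order method based on optimal quadratic averaging. arXiv:1604.06543 (2016)
7. A. Goodwin and A. S. Lewis: Minimal enclosing balls via geodesics. arXiv:2603.15488 (2026)
8. J. Giliberti, M. Hajiaghayi and M. Monemizadeh: Minimum enclosing balls in high dimensions: optimal approximation across models. arXiv:2612.12054 (2026)
9. S. D. Ahipaşaoğlu and E. A. Yıldırım: Identification and elimination of interior points for the minimum enclosing ball problem. SIAM J. Optim. 19(3), 1392–1396 (2008)
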